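# Route Once: Nearly Matching Label-Complexity Bounds for Auditing Any Family of Model Updates under Any Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A model release is rarely judged on one number. Many candidates are compared on many overlapping slices, under losses that may read scores, structured outputs or a judge's grade. For a single pair of models, Balachandran (2026) showed that an audit costs about $\rho^2/\varepsilon^2$ labels, where $\rho$ is the disagreement rate. We determine the cost of estimating an arbitrary family of risk differences, for every loss and every known traffic distribution. Let $\Gamma(\varepsilon)$ be the best lower bound obtainable from the simplest form of Fano's inequality. Every auditor needs $0.4\,\Gamma(2\varepsilon)$ labels, however adaptively it routes them. We prove a converse. For every $\gamma>0$, independent draws from one fixed distribution reach tolerance $C_\gamma\varepsilon$ with $C_\gamma\Gamma(\varepsilon)^{1+\gamma}(\log_2 c)^\gamma$ labels, where $c$ is the number of possible labels and $C_\gamma$ depends on $\gamma$ alone. There is no other dependence on the number of models, slices or inputs. In the worst case, adaptive label routing therefore brings no polynomial saving. The proof hides an instance among independent decoys, compresses the combined instance, and extracts a fainter copy of the original.

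## 1 Introduction

Before promoting an update, an operator wants to know how its risk differs from the incumbent's. Unlabeled traffic is plentiful and labels are expensive. Balachandran (2026) priced this decision for one pair of models under a prediction-determined loss: labels belong on the disagreements, and $\widetilde\Theta(\rho^2/\varepsilon^2)$ of them are needed.

That work leaves open how to divide labels among slices, how to cover subpopulations not named in advance, and what an audit costs when the loss reads scores or a judge's verdict. It also reports that judge-driven routing barely changed label spend. These issues lead to one question. *Given any collection of risk differences, how many labels does it take to measure all of them, and does it help to choose each label after seeing the previous ones?*

Standard tools do not settle this. A two-world lower bound sees one comparison at a time. A union bound pays the logarithm of the number of comparisons, which for a rich class of slices can be as large as the label budget. Nor is it clear that adaptivity is useless. An auditor might cheaply locate the part of the traffic where uncertainty remains and then concentrate there. In closely related integration problems this gives a polynomial gain (Heinrich, 2023).

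**The Fano ratio and its consequences.** Call a conditional law of labels given inputs a *world*. Suppose that any two of $m$ worlds differ by more than $\varepsilon$ in some risk difference. Suppose also that at every input, each of them is within Kullback–Leibler divergence $t$ of a common reference. An accurate audit must then learn $\log m$ nats, and each label supplies at most $t$. Define

$$\Gamma(\varepsilon)=\sup\frac{\log m}{t}.$$

This quantity involves no sampling design and no estimator. We show that it is essentially the only obstacle to a cheap audit.

The scope is as follows. The audit must return an interval for every risk difference, the traffic distribution is known, and cost is measured in the worst case over worlds. The results are information-theoretic.

**Contributions.**

1. **A characterization for every family and loss.** The label complexity is $\Gamma$, up to a constant factor in the tolerance and an arbitrarily small power of $\Gamma\log c$ (Theorems 4 and 6).
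2. **The value of routing.** Within the same slack, every adaptive auditor is matched by a routing rule fixed before any label is seen (Corollary 7).
3. **A compression theorem.** Covering bounds for worlds that are close to a reference at every input extend to random worlds that are close only on average (Theorem 5). This is the main technical step.
4. **Explicit rates.** We recover $\rho^2/\varepsilon^2$ for every loss, bound $\Gamma$ by metric entropy, and show that many-valued labels can follow a law linear in $1/\varepsilon$ (Section 5.3).

## 2 Related Work

**Model comparison and update approval.** Sawade et al. (2012) compare two models by variance-optimal importance sampling, in the tradition of Neyman (1934). Balachandran (2026) adds anytime validity, a zero-label tier and matching bounds. Zhang et al. (2026) certify non-regression slice by slice. These works do not characterize the cost of a general family.

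**Design for many hypotheses.** Katz-Samuels et al. (2021) bound the cost of active binary classification by a Gaussian width optimized over designs. Lewis weights (Cohen and Peng, 2015) and sparsifiers for sums of norms (Jambulapati et al., 2023) give sampling distributions for finite-dimensional families. Hu et al. (2022) characterize a related passive problem with binary labels by metric entropy, up to polynomial factors in $1/\varepsilon$. Our bounds apply to each family separately, and their gap is an arbitrarily small power.

**When lower-bound methods are tight.** Two worlds suffice for one linear functional over a convex model (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Fano's method is tight, under regularity conditions, when the loss is the information distance itself (Birgé, 1983; Yang and Barron, 1999). Our loss is an arbitrary seminorm. For interactive problems over convex models, Chen et al. (2024) give general upper and lower bounds with a quadratic gap. We nearly close the corresponding gap for linear targets over product models.

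**The power of adaptivity.** For deterministic algorithms on linear problems, adaptivity gains at most a factor of two (Gal and Micchelli, 1980). Heinrich (2023) showed that randomized algorithms can gain a polynomial factor when computing many means of a function in an $L_p$ ball. See also Krieg et al. (2024), and Maiti et al. (2026) for best-arm identification. Heinrich's constraint couples the values at different inputs. Our result says that in the label model, polynomial gains disappear when there is no such coupling.

**Proof techniques.** Embedding an instance among independent copies is the direct-sum method of information complexity (Bar-Yossef et al., 2004). Conditioning until an entropy budget runs out is used in correlation rounding (Raghavendra and Tan, 2012). Passing to the posterior mean given a decision is used by Russo and Van Roy (2016) and Foster et al. (2022). Lemma 12 is a disjointification argument in the style of Rosenthal (1970), and Lemma 14 is a change of density in the style of Maurey (1974). The shrinking step that combines decoys with conditioning (Lemma 13) is, to our knowledge, new.

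## 3 Setting and the Fano Ratio

Let $\mathcal X$ be a finite set of inputs with known traffic distribution $\mu>0$. Let $\mathcal Y$ be a set of $c\ge2$ labels. A *world* $P=(P_x)_{x\in\mathcal X}$ assigns a label distribution to each input. Logarithms are natural unless marked otherwise.

**Assumption 1 (Input-wise side information).** The set of possible worlds is $\mathcal P=\prod_x\mathcal P_x$, where each $\mathcal P_x$ is a nonempty closed convex set of distributions on $\mathcal Y$.

The main case is that of *unrestricted labels*, where each $\mathcal P_x$ is the whole simplex and nothing is assumed. Assumption 1 also allows known noise bounds, or a judge whose error probability at each input is known to be small.

A *contrast* is any function $D:\mathcal X\times\mathcal Y\to\mathbb R$. Fix a finite family $\mathcal D$ of contrasts. For any array $v\in\mathbb R^{\mathcal X\times\mathcal Y}$, put

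$$\Delta_D(v)=\sum_x\mu(x)\sum_y v_x(y)D(x,y),\qquad \|v\|=\max_{D\in\mathcal D}|\Delta_D(v)|.$$

The contrast $D(x,y)=\mathbf 1\{x\in A\}\,[\ell(g(x),y)-\ell(f(x),y)]$ measures the regression of candidate $g$ against incumbent $f$ on slice $A$. The model outputs and the loss $\ell$ are arbitrary. For judged generation, let an input be a prompt together with a response, and let the label be the grade. The difference in expected grade between two generators with known response probabilities is then a contrast.

Define

$$\omega_D(A)=\sum_{x\in A}\mu(x)\max_{p,p'\in\mathcal P_x}\sum_y\big(p(y)-p'(y)\big)D(x,y),\qquad \rho=\max_D\omega_D(\mathcal X).$$

For two classifiers with $0/1$ loss and unrestricted labels, $\rho$ is twice the disagreement rate.

**Auditors.** An *adaptive auditor* repeatedly names an input $x$ and receives a fresh label from $P_x$. It may randomize, use all earlier labels, and decide when to stop. This covers every predictable routing rule. A *static auditor* labels a fixed number of inputs drawn independently from a fixed distribution $\pi$.

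An auditor has *tolerance* $\varepsilon$ if in every world, with probability at least $0.9$, its output satisfies $|\widehat\Delta_D-\Delta_D(P)|\le\varepsilon$ for all $D$ simultaneously. Let $N_{\rm ad}(\varepsilon)\le N_{\rm st}(\varepsilon)$ be the least worst-case expected numbers of labels for the two kinds of auditor.

Worlds are *$\varepsilon$-separated* if their pairwise distances in $\|\cdot\|$ exceed $\varepsilon$. For $Q\in\mathcal P$, let

$$\mathcal B(Q,t)=\{P\in\mathcal P:\ \mathrm{KL}(P_x\|Q_x)\le t\text{ for all }x\}.$$

**Definition 2 (Fano ratio).** $\Gamma(\varepsilon)$ is the supremum of $(\log m)/t$ over all $Q\in\mathcal P$, $t>0$ and $m\ge1$ such that $\mathcal B(Q,t)$ contains $m$ worlds that are $\varepsilon$-separated.

**Lemma 3 (Basic properties).** Write $\Gamma=\Gamma(\varepsilon)$.

(a) The diameter of $\mathcal P$ is $\rho$. If $\rho\le\varepsilon$ then $\Gamma=0$, and otherwise $1\le\Gamma<\infty$.

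(b) Every ball $\mathcal B(Q,t)$ has an $\varepsilon$-net of at most $e^{\Gamma t}$ worlds.

(c) Some world $Q^*$ satisfies $P\le cQ^*$ entrywise for all $P\in\mathcal P$. Hence $\mathcal P=\mathcal B(Q^*,\log c)$.

*Proof.* (a) By Assumption 1, each contrast can be maximized or minimized input by input, which gives the diameter. Any two worlds lie in the ball of radius $\log2$ around their midpoint, so $\Gamma\ge1$ when $\rho>\varepsilon$. Compactness bounds $m$, and Pinsker's inequality bounds $t$ away from zero when $m\ge2$.

(b) Take a maximal $\varepsilon$-separated subset.

(c) For each $y$, choose $p\in\mathcal P_x$ maximizing $p(y)$. Let $Q_x^*$ be the average of these $c$ distributions. ∎

## 4 The Static Protocol

The protocol keeps the two tiers of Balachandran (2026).

### 4.1 Tier 0, no labels

If $\rho\le\varepsilon$, report the contrasts of any fixed world. By Lemma 3(a), this is exactly the case $\Gamma(\varepsilon)=0$.

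### 4.2 Tier 1, one fixed routing distribution

Otherwise, draw $n$ inputs independently from a distribution $\pi$, label them, and apply a minimax decision rule. Appendix B.4 establishes the existence of $\pi$ and of the rule. Neither depends on the true world.

**Verdicts and confidence.** Given estimates with error at most $\varepsilon$, declare a regression on $D$ when $\widehat\Delta_D>\varepsilon$, and otherwise certify $\Delta_D<3\varepsilon$. All these verdicts are correct simultaneously. Repeating the audit $O(\log(1/\delta))$ times and taking coordinatewise medians raises the confidence to $1-\delta$.

**Traffic cost.** Suppose $|D|\le B$ for all contrasts. The set $A=\{x:\pi(x)>2B\mu(x)/\varepsilon\}$ has $\mu(A)\le\varepsilon/(2B)$. Simulating its labels from a fixed world changes each contrast by at most $\varepsilon$. Outside $A$, label a stream point with probability $\varepsilon\pi(x)/(2B\mu(x))$. The protocol then runs on at most $2Bn/\varepsilon$ traffic points in expectation, with additional error $\varepsilon$.

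## 5 Theory

Proofs are in Appendix B.

### 5.1 Label-complexity upper bound

**Theorem 4 (Static routing attains the Fano ratio).** For every $\gamma\in(0,1]$ there is a constant $C_\gamma=(2/\gamma)^{O(1/\gamma)}$ such that, for every $(\mathcal X,\mu,\mathcal Y,\mathcal P,\mathcal D)$ satisfying Assumption 1 and every $\varepsilon>0$,

$$N_{\rm st}(C_\gamma\varepsilon)\ \le\ C_\gamma\,\Gamma(\varepsilon)^{1+\gamma}\,(\log_2c)^{\gamma}.$$

From now on suppose $\Gamma=\Gamma(\varepsilon)\ge1$, and set

$$\Lambda=\lfloor\Gamma\log_2c\rfloor+1 .$$

For large $\Lambda$, optimizing $\gamma$ makes the overheads in both tolerance and labels $\exp\big(O(\sqrt{\log\Lambda\,\log\log\Lambda})\big)=\Lambda^{o(1)}$.

The proof rests on a statement about compressing random worlds. An *ensemble* is a finitely supported random triple $(S,P,Q)$. Here $S$ is side information, $P$ is a world, and the *reference* $Q$ is a world determined by $S$. We require each $t_x=\mathbb E\,\mathrm{KL}(P_x\|Q_x)$ to be finite. The ensemble has *level* $t$ if $t_x\le t$ for all $x$.

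A *description* of the ensemble is a finitely supported random array $V$, jointly distributed with it. Its *cost* is $I(P;V\mid S)$ and its *error* is $\mathbb E\|P-V\|$.

**Theorem 5 (Compression).** For every integer $J\ge1$ there is a constant $K_J=(2J)^{O(J)}$ such that every ensemble of level $t$ has a description with cost at most $K_J\Gamma\Lambda^{18/J}\,t$ and error at most $K_J\varepsilon$.

If the divergences were at most $t$ in every realization, this would be Lemma 3(b). A bound on their averages allows the information to concentrate on a few inputs whose location varies with the realization. That is the situation an adaptive auditor could hope to exploit.

The proof fills the remaining inputs with independent decoys, so that the combined world has its information spread evenly. Lemma 3(b) compresses the combined world. By symmetry, the original instance pays only its share of the cost.

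### 5.2 The matching lower bound

**Theorem 6 (Adaptive auditors).** $N_{\rm ad}(\varepsilon)\ge0.4\,\Gamma(2\varepsilon)$.

This direction is standard. Together with Theorem 4 it gives the following.

**Corollary 7 (The value of routing).** For every $\gamma\in(0,1]$ there is a constant $C'_\gamma$ such that, under Assumption 1,

$$N_{\rm st}(C'_\gamma\varepsilon)\ \le\ C'_\gamma\,N_{\rm ad}(\varepsilon)^{1+\gamma}(\log_2c)^\gamma .$$

The adaptive auditor here may choose arbitrary inputs, relabel them, and retrain a judge after each label. The static auditor does none of these.

**Remark 8 (Some overhead is necessary).** Theorem 4 fails at $\gamma=0$. Take $d$ equally likely inputs, unrestricted labels in $\{0,1\}$, and $D_k(x,y)=y\,\mathbf 1\{x=k\}$. Then $\rho=1/d$. For any constant $C$, Proposition 9 below gives $\Gamma(\rho/(3C))=O(d)$. An auditor with tolerance $\rho/3$ must see every input with probability at least $0.8$. By the coupon collector bound, this takes $\Omega(d\log d)$ independent draws.

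### 5.3 Evaluating the Fano ratio

In this subsection labels are unrestricted.

**Proposition 9 (Finite-dimensional families).** If the contrasts span a space of dimension $d$ and $\varepsilon<\rho$, then

$$(\log2)\frac{\rho^2}{\varepsilon^2}\le\Gamma(\varepsilon)\le\frac{2d\rho^2}{\varepsilon^2}.$$

For $d=1$ this gives the rate $\rho^2/\varepsilon^2$ for every loss, including score-reading and judged losses.

For general families, let $\mathsf H(r)$ be the logarithm of the largest number of $r$-separated worlds.

**Proposition 10 (Entropy bounds).**

$$\sup_{r\ge\varepsilon}\ \max\Big\{\frac{r^2}{(c-1)\varepsilon^2},\ \frac{r}{\varepsilon\log c}\Big\}\,\mathsf H(r)\ \le\ \Gamma(\varepsilon)\ \le\ 16\sup_{r\ge\varepsilon/4}\frac{r^2}{\varepsilon^2}\,\mathsf H(r).$$

By Theorem 4, a count of the distinguishable audit reports thus guarantees that a good allocation exists. For a bounded number of labels, the two sides have the same form. For many labels, the quadratic expression can overstate the cost by a factor of nearly $1/\varepsilon$.

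**Proposition 11 (Many labels change the law).** Let $\varepsilon\le1/4$, let $p\ge25d/\varepsilon^2$ be prime, and let $\mathcal X=\mathcal Y=\mathbb F_p$ with uniform traffic. For each polynomial $g$ of degree less than $d$, let $D_g(x,y)=\mathbf 1\{g(x)=y\}$. Then $\mathsf H(1/2)\ge d\log p$, while

$$\Omega\Big(\frac d\varepsilon+\frac1{\varepsilon^2}\Big)\le N_{\rm ad}(\varepsilon)\le N_{\rm st}(\varepsilon)\le O\Big(\frac{d\log p}{\varepsilon}+\frac{\log(1/\varepsilon)}{\varepsilon^2}\Big).$$

For a single pair of models, the term linear in $1/\varepsilon$ is of lower order. Here it dominates once $d\gg1/\varepsilon$. The Fano ratio captures both regimes.

## 6 Limitations and Scope

**Overhead.** The constants are large. We do not know whether the factor $\Lambda^\gamma$ can be made polylogarithmic, or whether the dependence on $c$ can be removed.

**Computation.** The routing distribution and the decision rule come from minimax arguments. We give no efficient algorithm.

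**Estimand.** The lower bound concerns intervals for all contrasts. Choosing one best model, or issuing verdicts at a single threshold, may cost less.

**Worst case.** Adaptive routing may still save labels in favorable worlds. Prior knowledge that couples different inputs falls outside Assumption 1.

**Fixed family.** The contrasts are chosen before the labels are drawn, and the traffic distribution is known and stationary.

## 7 Conclusion

The label cost of a family of risk differences is governed by one ratio: the information needed to tell its reports apart, divided by the information one label can carry. This holds for every loss and every traffic distribution. A routing rule chosen once nearly attains the ratio.

## Appendix A. Information-Theoretic Facts

We use the chain rule, data processing, convexity of KL, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the following facts. The first three are in Cover and Thomas (2006) or follow directly from the chain rule.

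**(F1)** If $Y$ has conditional law $p$ given $(S,U)$, and $q$ is a law determined by $S$, then $I(U;Y\mid S)\le\mathbb E\,\mathrm{KL}(p\|q)$. Equality holds for $q=\mathbb E[p\mid S]$.

**(F2)** If $Y_1,\dots,Y_k$ are independent given $(S,U)$, then $I(U;Y_{1:k}\mid S)\le\sum_iI(U;Y_i\mid S)$. If $U_1,\dots,U_k$ are independent given $S$, then $\sum_iI(U_i;Y\mid S)\le I(U_{1:k};Y\mid S)$.

**(F3)** Let $h$ be the binary entropy. If $U$ is uniform on $m\ge2$ values and can be recovered from $Y$ with probability at least $0.9$, then $I(U;Y)\ge0.9\log m-h(0.1)\ge0.4\log m$.

**(F4)** Let $U\to X\to Y$ be a finite Markov chain. If the conditional laws of $Y$ given any two values of $X$ are within total variation $\theta$, then $I(U;Y)\le\theta\,I(U;X)$. This holds because the KL contraction coefficient of a channel is at most its Dobrushin coefficient (Cohen et al., 1993).

## Appendix B. Proofs

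In B.1–B.4, fix $J\ge1$ and put

$$t_0=\Lambda^{-6},\qquad M=\lceil6\Lambda^{1/J}\rceil,\qquad L=300J^2.$$

Note that $\Lambda\ge2$, $\Gamma\le\Lambda$ and $\Gamma\log c<\Lambda\log2$.

### B.1 Very faint ensembles

**Lemma 12.** Every ensemble of level $t_0$ satisfies $\mathbb E\|P-Q\|\le5\varepsilon$. Thus $V=Q$ is a description of cost zero and error at most $5\varepsilon$.

*Proof.* We first show that $\rho\le\Lambda\varepsilon$. By convexity of KL, the worlds $Q^*+(P-Q^*)/\Lambda$ all lie in $\mathcal B(Q^*,(\log c)/\Lambda)$. This radius is less than $(\log2)/\Gamma$, so no two of them are $\varepsilon$-separated. The claim follows.

Next, choose sets $A_k\subseteq\mathcal X$ and contrasts $D_k$ for $k=1,2,\dots$, for as long as possible, subject to

$$\omega_{D_k}(A_k)>3\varepsilon,\qquad\sum_{j<k}\omega_{D_j}(A_k)\le\varepsilon/\Lambda .$$

Suppose $\Lambda$ pairs are chosen. Let $A'_k=A_k\setminus\bigcup_{k<l\le\Lambda}A_l$. These sets are disjoint. For $\sigma\in\{0,1\}^\Lambda$, define a world that maximizes or minimizes $D_k$ on $A'_k$ according to $\sigma_k$, and equals $Q^*$ elsewhere. If two strings first differ at $k$, the contrasts $\Delta_{D_k}$ of their worlds differ by at least

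$$\omega_{D_k}(A_k)-2\,\omega_{D_k}\Big(\bigcup_{k<l\le\Lambda}A_l\Big)>\varepsilon .$$

This gives $2^\Lambda>e^{\Gamma\log c}$ separated worlds in $\mathcal B(Q^*,\log c)$, a contradiction.

The process therefore stops with fewer than $\Lambda$ pairs. Put $\omega=\sum_k\omega_{D_k}$. Then $\omega(\mathcal X)\le\Lambda^2\varepsilon$, and

$$\omega(A)\le\varepsilon/\Lambda\quad\Longrightarrow\quad\max_D\omega_D(A)\le3\varepsilon. \tag{1}$$

Now let $A=\{x:\mathrm{KL}(P_x\|Q_x)>1/(2\Gamma)\}$. Let $P'$ equal $Q$ on $A$ and $P$ elsewhere. Both $P'$ and $Q$ lie in $\mathcal B(Q,1/(2\Gamma))$, and $1/2<\log2$, so $\|P'-Q\|\le\varepsilon$. Also $\|P-P'\|\le\max_D\omega_D(A)\le\Lambda\varepsilon$.

Markov's inequality gives $\Pr(x\in A)\le2\Gamma t_0$, and hence $\Pr(\omega(A)>\varepsilon/\Lambda)\le2\Lambda^4t_0$. By (1),

$$\mathbb E\|P-P'\|\le3\varepsilon+2\Lambda^5t_0\varepsilon\le4\varepsilon .\qquad∎$$

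### B.2 The shrinking lemma

**Lemma 13.** Let $t\ge t_0$. Suppose every ensemble of level $6t/M$ has a description with cost at most $k$ and error at most $e$. Then every ensemble of level $t$ has a description with

$$\text{cost}\le L\,(k+500J\,\Gamma M^{18}t),\qquad\text{error}\le L\,(e+\varepsilon).$$

*Proof.* **Step 1. Sorting the inputs.** Replace the reference $Q$ by $(1-t_0)Q+t_0Q^*$. This does not affect the cost or error of any description, and it increases each divergence by at most $2t_0$. With the new reference, put

$$\kappa_x=\mathrm{KL}(P_x\|Q_x),\qquad\bar\kappa_x=\mathbb E[\kappa_x\mid S],\qquad t'=3t .$$

Then $\mathbb E\kappa_x\le t'$ and $\kappa_x\le\log(c/t_0)\le\Lambda^3\le t'M^{9J}$.

For $z\ge0$, let $\iota(z)$ be the least integer $i\ge0$ with $z\le t'M^i$. For $0\le i\le j\le9J$, define

$$B_i=\{x:\iota(\bar\kappa_x)=i\},\qquad A_{ij}=\{x\in B_i:\max(i,\iota(\kappa_x))=j\}.$$

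The set $B_i$ is determined by $S$, and $A_{ij}$ by $(S,P)$. The sets $A_{ij}$ partition $\mathcal X$, and there are at most $100J^2$ of them. Let $P^A$ be the world equal to $P$ on $A$ and to $Q$ elsewhere. Then

$$P-Q=\sum_{i\le j}(P^{A_{ij}}-Q). \tag{2}$$

Fix $(i,j)$, and write $A=A_{ij}$, $B=B_i$ and $b=t'M^j$. We have $\kappa_x\le b$ on $A$. Markov's inequality gives

$$\Pr(x\in B)\le M^{1-i},\qquad\Pr(x\in A\mid S)\le M^{1-(j-i)}\,\mathbf 1\{x\in B\}. \tag{3}$$

Steps 2–5 construct a description of $P^A$.

**Step 2. Hiding the instance among decoys.** Let $r=M^{\max(i-2,0)}$ and $s=M^{\max(j-i-2,0)}$. By (3),

$$(r-1)\Pr(x\in B)\le\frac1M,\qquad(s-1)\Pr(x\in A\mid S)\le\frac1M,\qquad rs\ge M^{j-4}. \tag{4}$$

Draw independent copies $S_1,\dots,S_r$ of $S$. Write $\Sigma$ for this tuple, and $Q^{(a)},B^{(a)}$ for the reference and the set determined by $S_a$. Given $\Sigma$, draw independent worlds $P^{(a,l)}$ for $a\le r$ and $l\le s$, where $P^{(a,l)}$ has the law of $P$ given $S=S_a$. Each has its own set $A^{(a,l)}\subseteq B^{(a)}$. Identify $(S_1,P^{(1,1)})$ with $(S,P)$.

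Say that group $a$ *owns* $x$ if $B^{(a)}$ is the only one of the $r$ sets that contains $x$. Say that copy $(a,l)$ *claims* $x$ if $x\in A^{(a,l)}$. Define $W^0$ and $W$ as follows.

- If group $a$ owns $x$, put $W^0_x=Q^{(a)}_x$. If no group owns $x$, put $W_x^0=Q^*_x$.
- If group $a$ owns $x$ and exactly one copy $(a,l)$ claims it, put $W_x=P^{(a,l)}_x$. Otherwise put $W_x=W^0_x$.

Both are worlds by Assumption 1. Moreover, $W^0$ is determined by $\Sigma$, and $W\in\mathcal B(W^0,b)$. By Lemma 3(b), there is a function $U$ of $(W^0,W)$ with

$$\|W-U\|\le\varepsilon,\qquad H(U\mid\Sigma)\le\Gamma b. \tag{5}$$

**Step 3. Probing.** Put $\eta=b/M^5$ and $T=\lceil1/(8bM^{10})\rceil$. A *probe* at $x$ reveals, for each copy $(a,l)$, whether it claims $x$, together with $T$ fresh labels. These labels come from $P^{(a,l)}_x$ if the copy claims $x$, and from $Q_x^{(a)}$ otherwise. Probes belong to the description only, and the auditor never performs them.

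We build a deterministic list of probe locations. Let $\mathcal F$ consist of $\Sigma$ and the outcomes of the probes listed so far. Let $Y_x$ be a fresh label from $W_x$. While some $x$ has $I(U;Y_x\mid\mathcal F)>\eta$, append that $x$ to the list. The information here is averaged over $\mathcal F$, so the list does not depend on the outcomes.

We claim that each appended probe adds at least $T\eta/2$ to the information about $U$. From $\Sigma$ and the probe one can generate $T$ independent labels $Y_1,\dots,Y_T$ from $W_x$. If $x$ is owned and has a unique claimant, use that copy's labels. Otherwise sample from the known law $W_x^0$. By the chain rule,

$$I(U;Y_{1:T}\mid\mathcal F)\ge\sum_{u=1}^T\big[I(U;Y_u\mid\mathcal F)-I(Y_u;Y_{<u}\mid\mathcal F)\big].$$

Given $\mathcal F$, we have the Markov chain $Y_u\to W_x\to Y_{<u}$. Every possible $W_x$ is within divergence $b$ of $W^0_x$. By Pinsker's inequality, any two conditional laws of $Y_{<u}$ are therefore within total variation $\sqrt{2(T-1)b}\le1/(2M^5)$. Facts (F4) and (F1) give

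$$I(Y_u;Y_{<u}\mid\mathcal F)\le\frac{I(Y_u;W_x\mid\mathcal F)}{2M^5}\le\frac{b}{2M^5}=\frac\eta2 .$$

This proves the claim.

By (5), the list stops at a length $N$ with $NT\le2\Gamma M^5$. Hence also $N\le16\,\Gamma bM^{15}$. From now on $\mathcal F$ refers to the final list, so

$$I(U;Y_x\mid\mathcal F)\le\eta\quad\text{for all }x. \tag{6}$$

Each copy generates its own probe outcomes at locations fixed in advance. Therefore **the $rs$ copies remain independent given $\mathcal F$.**

Given $S$, the world $P$ and its own probe outcomes are independent of the rest of $\mathcal F$. By (F1), each of its $NT$ labels carries information at most $t'$ about $P$. By (3), each of its $N$ claim bits equals one with probability at most $M^{2-j}$. Since $h(p)\le p(1+\log(1/p))$, each bit has entropy at most $M^{2-j}(1+9J\log M)$. Thus (F2) gives

$$I(P;\mathcal F\mid S)\le2\Gamma M^5t'+16\,\Gamma M^{17}t'(1+9J\log M)\le500J\,\Gamma M^{18}t. \tag{7}$$

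**Step 4. Three fainter ensembles.** Define

$$\widetilde W=\mathbb E[W\mid U,\mathcal F],\qquad\overline W=\mathbb E[W\mid\mathcal F],\qquad P^0=\mathbb E[\widetilde W\mid P,\mathcal F].$$

These are worlds by convexity. Both $W$ and $\widetilde W$ lie within $\varepsilon$ of $U$, so

$$\big\|\mathbb E[W\mid P,\mathcal F]-P^0\big\|\le2\varepsilon. \tag{8}$$

Fix $x$. Draw $Y'$ from $\widetilde W_x$, independently of everything else given $(U,\mathcal F)$. By (F1),

$$\mathbb E\,\mathrm{KL}(P_x^0\|\overline W_x)=I(P^{(1,1)};Y'\mid\mathcal F).$$

Independence of the copies, (F2), data processing and (6) give

$$\sum_{a,l}I(P^{(a,l)};Y'\mid\mathcal F)\le I(U;Y'\mid\mathcal F)=I(U;Y_x\mid\mathcal F)\le\eta .$$

The construction is invariant under permuting groups, and under permuting copies within a group. All $rs$ terms on the left are therefore equal. By (4), the ensemble $(\mathcal F,P^0,\overline W)$ has level $\eta/(rs)\le t'/M$.

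It remains to account for collisions. Let $W^-$ be defined like $W$, but with the claims of copy $(1,1)$ deleted. Define two more worlds.

- $R^1_x=P_x$ if $x\in A$ and $x$ is either unowned or claimed by another copy in group 1. Otherwise $R_x^1=Q_x$.
- $R^2_x=P_x^{(1,l)}$ if $x\in A$, group 1 owns $x$, and $(1,l)$ is the only other claimant. Otherwise $R^2_x=Q_x$.

Then

$$P^A-Q=(W-W^-)+(R^1-Q)+(R^2-Q). \tag{9}$$

Indeed, all terms vanish outside $A$. For $x\in A$, the three terms on the right are as follows.

| Case | $W_x-W_x^-$ | $R_x^1-Q_x$ | $R_x^2-Q_x$ |
|---|---|---|---|
| Owned, no other claimant | $P_x-Q_x$ | $0$ | $0$ |
| Owned, one other claimant $(1,l)$ | $Q_x-P_x^{(1,l)}$ | $P_x-Q_x$ | $P_x^{(1,l)}-Q_x$ |
| Unowned, or several other claimants | $0$ | $P_x-Q_x$ | $0$ |

By (4) and the independence in Step 2,

$$\mathbb E\,\mathrm{KL}(R_x^1\|Q_x)\le\frac{2t'}M,\qquad\mathbb E\,\mathrm{KL}(R^2_x\|Q_x)\le(s-1)\,\mathbb E\big[\bar\kappa_x\Pr(x\in A\mid S)\big]\le\frac{t'}M .$$

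Put $P^1=\mathbb E[R^1\mid P,\mathcal F]$ and $P^2=\mathbb E[R^2\mid P,\mathcal F]$. By convexity of KL, the ensembles $(\mathcal F,P^1,Q)$ and $(\mathcal F,P^2,Q)$ have level $2t'/M=6t/M$.

Now condition (9) on $(P,\mathcal F)$. The world $W^-$ is independent of $P$ given $\mathcal F$, so (8) yields

$$\big\|P^A-(P^0+P^1+P^2-G)\big\|\le2\varepsilon,\qquad G=Q+\mathbb E[W^-\mid\mathcal F]. \tag{10}$$

The array $G$ is determined by $\mathcal F$.

**Step 5. Assembling the description.** The hypothesis supplies descriptions $V^0,V^1,V^2$ of the three ensembles. Generate each from its own ensemble, using independent randomness, and put $V^A=V^0+V^1+V^2-G$. By (10),

$$\mathbb E\|P^A-V^A\|\le3e+2\varepsilon .$$

Each of $P^0,P^1,P^2$ is a function of $(P,\mathcal F)$. The chain rule, (F2) and (7) therefore give

$$I(P;V^A\mid S)\le I(P;\mathcal F\mid S)+\sum_{u=0}^2I(P^u;V^u\mid\mathcal F)\le500J\,\Gamma M^{18}t+3k .$$

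Carry out Steps 2–5 for every pair $(i,j)$, independently given $(S,P)$. Set $V=Q+\sum_{i\le j}(V^{A_{ij}}-Q)$. The errors add by (2), and the costs add by (F2). There are at most $L/3$ pairs, which proves the lemma. ∎

### B.3 Proof of Theorem 5

If $t>\Lambda$, round $P$ to an $\varepsilon$-net of $\mathcal P$. By Lemma 3, this costs at most $\Gamma\log c\le\Gamma t$.

Otherwise let $u\ge0$ be the least integer with $t(6/M)^u\le t_0$. Since $6/M\le\Lambda^{-1/J}$, we have $u\le7J$. Start from Lemma 12 and apply Lemma 13 a total of $u$ times. By induction, the resulting description has

$$\text{cost}\le(2L)^u\,500J\,\Gamma M^{18}t,\qquad\text{error}\le(2L)^u\,5\varepsilon .$$

Since $M\le7\Lambda^{1/J}$, the theorem holds with $K_J=500\cdot7^{18}J\,(600J^2)^{7J}$. ∎

### B.4 Proof of Theorem 4

Tier 0 handles $\Gamma=0$. Otherwise put $\Gamma'=K_J\Gamma\Lambda^{18/J}$ and $\varepsilon'=K_J\varepsilon$. We first replace the maximum over inputs in Theorem 5 by an average.

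**Lemma 14 (One design for all ensembles).** For each $\tau>0$ there is a distribution $\pi_\tau$ on $\mathcal X$ such that every ensemble with $\sum_x\pi_\tau(x)t_x\le\tau$ has a description with cost at most $3\Gamma'\tau$ and error at most $3\varepsilon'$.

*Proof.* For an ensemble, define

$$F=\inf_V\Big\{\frac{I(P;V\mid S)}{\Gamma'\tau}+\frac{\mathbb E\|P-V\|}{\varepsilon'}\Big\}.$$

Theorem 5 gives $F\le1+\max_xt_x/\tau$.

Two ensembles can be mixed by tossing a coin and including its outcome in $S$. Both $F$ and each $t_x$ are affine under such mixing. The vectors $(F-1-t_x/\tau)_{x\in\mathcal X}$ therefore form a convex set, and this set misses the open positive orthant.

A separating hyperplane gives a probability vector $\pi_\tau$ with $F\le1+\sum_x\pi_\tau(x)t_x/\tau$ for every ensemble. Under the hypothesis of the lemma $F\le2$, so some description has objective value less than $3$. ∎

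**The design.** Set

$$n_0=\lceil3J\Gamma'(200\Lambda)^{1/J}\rceil,\qquad H_j=\Lambda(200\Lambda)^{-j/J},\qquad\tau_j=\frac{JH_j}{n_0},\qquad\pi=\frac1J\sum_{j=0}^{J-1}\pi_{\tau_j}.$$

Then $3\Gamma'\tau_j\le H_{j+1}$ and $H_J=1/200$. Let $Z_1,\dots,Z_n$ be $n=Jn_0$ labeled inputs drawn from $\pi$.

**Success under any prior.** Fix a finitely supported prior on $P$. We construct deterministic times $m_j\le jn_0$ and random arrays $V_j$ such that

$$I(P;V_j\mid Z_{\le m_j})\le H_j,\qquad\mathbb E\|P-V_j\|\le e_j:=(2^{j+2}-3)\varepsilon'. \tag{11}$$

Each $V_j$ will be generated from $(P,Z_{\le m_j})$ and fresh randomness.

For $j=0$, take $m_0=0$ and round $P$ to an $\varepsilon$-net of $\mathcal P$. This costs at most $\Gamma\log c\le\Lambda$.

Suppose (11) holds for some $j<J$. The chain rule and data processing give

$$\sum_{m=m_j}^{m_j+n_0-1}I(V_j;Z_{m+1}\mid Z_{\le m})\le I(V_j;P\mid Z_{\le m_j})\le H_j .$$

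Let $m_{j+1}$ be an index whose term is at most $H_j/n_0$. Put

$$S=Z_{\le m_{j+1}},\qquad\widetilde P=\mathbb E[P\mid V_j,S],\qquad Q=\mathbb E[P\mid S].$$

By (F1), the chosen term equals $\sum_x\pi(x)\,\mathbb E\,\mathrm{KL}(\widetilde P_x\|Q_x)$. Since $\pi_{\tau_j}\le J\pi$, Lemma 14 applies to $(S,\widetilde P,Q)$ with $\tau=\tau_j$. Generate $V_{j+1}$ from $(S,\widetilde P)$ using the resulting description. By data processing,

$$I(P;V_{j+1}\mid S)\le3\Gamma'\tau_j\le H_{j+1}.$$

Jensen's inequality gives $\mathbb E\|\widetilde P-V_j\|\le e_j$. Hence $\mathbb E\|P-V_{j+1}\|\le2e_j+3\varepsilon'=e_{j+1}$. This completes the induction.

Now draw $\widehat V$ from the conditional law of $V_J$ given $Z_{\le m_J}$. This uses only the sample and the prior. By (11) and Pinsker's inequality, the laws of $(P,\widehat V)$ and $(P,V_J)$ are within total variation $1/20$. Markov's inequality then gives

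$$\Pr\big(\|P-\widehat V\|\le20e_J\big)\ge0.9 .$$

Round $\widehat V$ to the nearest member of a fixed finite $\varepsilon$-net of $\mathcal P$. On the event above, the error is at most $40e_J+\varepsilon$.

**Removing the prior.** The design does not depend on the prior. Randomized rules from the finite sample space to the finite net form a compact convex set. In each world, the probability of error at most $40e_J+\varepsilon$ is linear in the rule. By the finite minimax theorem, every finite set of worlds admits a rule that succeeds with probability at least $0.9$ in each of them. By compactness, one rule does so in all worlds. The auditor reports the contrasts of that rule's output.

Finally take $J=\lceil19/\gamma\rceil$. The tolerance is $(2J)^{O(J)}\varepsilon$. The number of labels satisfies $n\le601J^2K_J\,\Gamma\Lambda^{19/J}$, and $\Lambda\le2\Gamma\log_2c$. ∎

### B.5 Proofs of Theorem 6 and Corollary 7

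Let $m\ge2$ worlds in $\mathcal B(Q,t)$ be $2\varepsilon$-separated. Consider an auditor with tolerance $\varepsilon$ and expected cost at most $n$ in every world. Let $N_x$ count its queries at $x$. By the chain rule, its transcript in any one of these worlds $P$ has divergence

$$\sum_x\mathbb E_P[N_x]\,\mathrm{KL}(P_x\|Q_x)\le nt$$

from its transcript in $Q$. The transcript therefore carries information at most $nt$ about a uniformly chosen world. An accurate report identifies that world, so (F3) gives $nt\ge0.4\log m$. This proves Theorem 6.

For Corollary 7, apply Theorem 4 at $2\varepsilon$ and use $\Gamma(2\varepsilon)\le2.5\,N_{\rm ad}(\varepsilon)$. ∎

### B.6 Proof of Proposition 9

By Pinsker's inequality, $\|P-Q\|\le\rho\sqrt{t/2}$ on $\mathcal B(Q,t)$. Put $z=\rho\sqrt{2t}/\varepsilon$. If the ball contains $m\ge2$ separated worlds, then $z>1$. A volume comparison in dimension at most $d$ gives $m\le(1+z)^d$. Thus $\log m\le dz^2=2d\rho^2t/\varepsilon^2$.

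For the lower bound, take a contrast with $\omega_D(\mathcal X)=\rho$. At each input choose two distinct labels, one maximizing and one minimizing $D(x,\cdot)$. Give them probabilities $(1+a)/2$ and $(1-a)/2$ in one world, and the reverse in another. These worlds are at distance at least $a\rho$, and both lie in the ball of radius $a^2$ around their midpoint. Let $a$ decrease to $\varepsilon/\rho$. ∎

### B.7 Proof of Proposition 10

For the lower bound, contract an $r$-separated set toward the uniform world by the factor $a=\varepsilon/r$. The result is $\varepsilon$-separated. Each divergence from the uniform law is at most $a^2(c-1)$, by comparison with $\chi^2$. It is also at most $a\log c$, by convexity.

For the upper bound, let $P\in\mathcal B(Q,t)$ and $a=\min(1,\sqrt{t/2})$. Since $\mathrm{TV}(P_x,Q_x)\le a$ for all $x$, we can write $P-Q=a(P'-P'')$ for some worlds $P'$ and $P''$. Put $r=\varepsilon/(4a)\ge\varepsilon/4$, and round $P'$ and $P''$ to an $r$-net of size at most $e^{\mathsf H(r)}$. Two worlds with the same pair of net points are within $4ar=\varepsilon$ of each other. Hence $\log m\le2\mathsf H(r)$, while $t\ge2a^2=\varepsilon^2/(8r^2)$. ∎

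### B.8 Proof of Proposition 11

Distinct polynomials agree on fewer than $d$ inputs. The $p^d$ worlds whose labels follow a polynomial are therefore $1/2$-separated, so $\mathsf H(1/2)\ge d\log p$. Also $\rho=1$. The lower bound follows from Theorem 6, Proposition 9 and the linear term in Proposition 10.

For the upper bound, fix a world. The accuracies $\Delta_{D_g}$ of any $k$ distinct polynomials sum to at most $1+\binom k2d/p$. For $k=\lceil4/\varepsilon\rceil$ this is at most $3/2$. Hence fewer than $k$ polynomials have accuracy above $\varepsilon/2$.

Sample $n$ inputs uniformly and report empirical accuracies. Hoeffding's inequality handles those few polynomials with $n=O(\varepsilon^{-2}\log(1/\varepsilon))$. By the Chernoff bound, each remaining polynomial has empirical accuracy above $\varepsilon$ with probability at most $e^{-n\varepsilon/6}$. A union bound over the $p^d$ polynomials completes the proof. ∎
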